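\documentclass[11pt]{article}
\usepackage[margin=25truemm]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\V}{\mathbb V}
\newcommand{\F}{\mathbb F}
\DeclareMathOperator{\polar}{polar}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Reg}{Reg}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}

\title{When Truncation Regularizes: Sublinear Regret\\ Forces a Singular Value Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muon approximates the polar factor of its momentum by a few Newton--Schulz steps. Li and Tsuchiya showed that stopping early is useful: the exact update is follow-the-leader and can have linear regret, whereas the truncated update has sublinear regret. We ask which other iterations, and which other norms, share this property. Consider an arbitrary norm and a polynomial iteration that converges to the linear maximizer over its unit ball, and suppose that the iteration has degree at most five or is a gradient map of any degree. We prove that its truncations can achieve sublinear discounted regret if and only if the norm has a singular value decomposition on which the iteration acts by scalar Newton--Schulz polynomials. Otherwise the regret is linear at every depth and every normalization. We also determine the exact regret exponent of every iteration that succeeds. For unitarily invariant norms on matrices with at least three rows and columns, only the operator and Frobenius norms are possible. For the operator norm, even a step size that depends polynomially on the Frobenius norm of the iterate destroys the benefit.
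\end{abstract}

\section{Introduction}

The Muon optimizer \citep{jordan} moves along the polar factor of its momentum, which maximizes a linear function over the operator-norm ball \citep{bernstein}. It approximates this maximizer by applying a polynomial map, the Newton--Schulz iteration \citep{bjorck}, a few times. Replacing the operator norm by other norms has produced a large family of related optimizers \citep{pethick,kravatskiy,dong}.

\citet{li} discovered that the truncation has a role of its own. Viewed as an online learner, Muon with the exact maximizer is follow-the-leader. With a suitable finite number of steps it is follow-the-regularized-leader, and its discounted regret is sublinear. The online-to-nonconvex conversion \citep{cutkosky,jiang} turns this into a stationarity guarantee for nonsmooth nonconvex objectives.

The explanation sounds general. Any truncated polynomial iteration is Lipschitz, and its depth trades accuracy against stability. One might therefore expect that any reasonable iterative solver, for any norm, regularizes when it is stopped early. The proof, however, uses the singular value decomposition throughout. This raises the following question:
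\begin{center}
\emph{For which norms and which polynomial iterations does truncation\\ turn follow-the-leader into a learner with sublinear regret?}
\end{center}

\subsection{Contributions of this paper}

We show that the singular value decomposition is necessary. It can be reconstructed from sublinear regret, without assuming any matrix structure or symmetry group.

\begin{theorem}[Informal version of Theorems~\ref{thm:main} and~\ref{thm:rate}]
Let $f$ be a polynomial iteration that computes the linear maximizer over a norm ball. Suppose that $f$ has degree at most five or is a gradient map. Exactly one of the following holds.
\begin{enumerate}
\item Every point has orthonormal coordinates in which the ball is a box, and $f$ pushes each coordinate separately toward the boundary. Truncation gives sublinear regret, with an exponent determined by two derivatives of the scalar polynomials.
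\item The regret is linear, whatever the depth and the normalization.
\end{enumerate}
\end{theorem}

Five is the degree used by Muon, and the gradient maps are the iterations given by gradient descent on a polynomial penalty. For all other polynomial iterations, the same conclusion holds for all but finitely many damping factors.

Two examples on $\R^{m\times n}$, with $3\le m\le n$, illustrate the result:
\begin{align}
f_{\rm op}(X)&=X+\tfrac14\bigl(1+\|X\|_{\rm F}^2/m\bigr)(X-XX^\top X),\label{eq:exop}\\
f_{\rm nuc}(X)&=\bigl(1+\tfrac1m\bigr)\bigl(1-\|X\|_{\rm F}^2\bigr)X+XX^\top X.\label{eq:exnuc}
\end{align}
The first is cubic Newton--Schulz with a step size between $1/4$ and $1/2$. It converges to the polar factor from every point of the operator-norm ball. The second computes the leading singular pair, which is the maximizer over the nuclear-norm ball. Both have linear regret at every depth. More generally, Theorem~\ref{thm:matrix} lists the successful iterations for all unitarily invariant norms.

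\paragraph{Technical contributions.}
Deep truncations, magnified near the origin, converge to the Poincar\'e linearizing map $P$ of the iteration. By steering the momentum around small cycles, we show that sublinear regret forces $P$ to be a gradient map. Its functional equation then makes the eigenspaces of the Jacobian of $f$ constant along the curves $z\mapsto P(zx)$. The main difficulty is to pass from these curves to linear subspaces. We show that the rate at which the eigenspaces rotate solves a multiplicative difference equation, and we use repelling periodic points to prove that this equation has only the zero solution. The resulting subspaces are spanned by the singular directions.

\subsection{Related work}

\paragraph{Muon on nonsmooth objectives.}
\citet{parshakova} give convex counterexamples for the exact polar update, and \citet{lai} study orthogonalized momentum on locally Lipschitz objectives. Stationarity guarantees are known for explicit smoothings of the nuclear norm \citep{jiang} and for spectral clipping \citep{liu}. The closest work is that of \citet{li}, whose regret bound assumes a nondecreasing scalar map applied to singular values. Our upper bound adapts their momentum decomposition and does not need monotonicity. We know of no earlier converse.

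\paragraph{Polynomial iterations.}
Faster iterations come from optimized coefficients \citep{amsel} and from coefficients fitted to the current spectrum \citep{yang}. \citet{dong} show that iterating one scalar polynomial on the singular values cannot compute a fractional power. Their obstruction concerns the limit of an iteration that is already spectral. Our iterations have the correct limit, and the spectral form is the conclusion.

\paragraph{Potentials and rigidity.}
The role of gradient maps in online learning is classical \citep{hart,abernethy14}, and our cycle argument is in the spirit of the path-independence argument for market makers \citep{abernethy13}. Our lemma on difference equations is a relative of the theorem of \citet{ritt} on Poincar\'e functions. The decompositions we obtain resemble the normal decomposition systems of \citet{lewis}, without the group. The Jacobian computation in Appendix~\ref{app:rate} borrows the curvature normals of isoparametric geometry \citep{terng}.

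\section{Online setting and polar iterations}

\paragraph{Notation.}
Let $\V$ be a finite-dimensional real inner product space with Euclidean norm $|\cdot|$. Let $\|\cdot\|$ be any norm on $\V$, with unit ball $K$ and dual norm $\|\cdot\|_*$. For almost every $M$, the function $\ip{M,\cdot}$ has a unique maximizer over $K$, namely $\polar(M)\coloneqq\nabla\|M\|_*$. A smooth map is a \emph{gradient map} if its Jacobian is everywhere symmetric. The letter $\kappa$ denotes positive constants that do not depend on the parameters $\beta,q,C$ of the learner.

\subsection{Polar iterations and discounted regret}

\begin{definition}\label{def:polar}
A \emph{polar iteration} is an odd polynomial map $f\colon\V\to\V$ such that $f(K)\subseteq K$, $Df(0)=AI$ for some $A>1$, and $f^{\circ q}(M)\to\polar(M)$ for almost every $M\in K$.
\end{definition}

Appendix~\ref{app:examples} checks that \eqref{eq:exop} and \eqref{eq:exnuc} are polar iterations. Fix a momentum parameter $\beta\in(0,1)$, a depth $q\ge0$, and a normalization $C\ge1$. On gradients $G_t\in K$, the learner starts from $M_0=0$ and plays
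\[
X_t=-F(M_{t-1}),\qquad F(M)\coloneqq f^{\circ q}(M/C),\qquad M_t=\beta M_{t-1}+(1-\beta)G_t.
\]
This is the learner of \citet{li}, with unit radius and gradient bound, and with $f$ in place of their quintic. Its discounted regret is
\begin{equation}\label{eq:regret}
\Reg_t\coloneqq\max_{X\in K}\sum_{\tau=1}^t\beta^{t-\tau}\ip{G_\tau,X_\tau-X}
=\frac{\|M_t\|_*}{1-\beta}+\sum_{\tau=1}^t\beta^{t-\tau}\ip{G_\tau,X_\tau}.
\end{equation}
We divide by the effective horizon $1/(1-\beta)$ and set
\[
R(\beta,q,C)\coloneqq(1-\beta)\sup_{t,\,G_1,\dots,G_t\in K}\Reg_t,
\qquad R_\beta(f)\coloneqq\inf_{q\ge0,\,C\ge1}R(\beta,q,C).
\]
We call $f$ \emph{no-regret} if $\liminf_{\beta\to1}R_\beta(f)=0$. If $f$ is not no-regret, then for all $\beta$ near one the worst-case regret is at least $\kappa/(1-\beta)$ for every $q$ and $C$.

\subsection{Newton--Schulz iterations for a general norm}

A \emph{scalar type} is a pair $(c,h)$, where $c>0$ and $h$ is an odd polynomial satisfying
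\begin{equation}\label{eq:type}
s<h(s)\le c\qquad\text{for }0<s<c.
\end{equation}
Then $c$ is the smallest positive fixed point of $h$, and $0\le h'(c)\le1$. By Dini's theorem, $h^{\circ q}\to c$ uniformly on $[s_0,c]$ for every $s_0\in(0,c)$. The polynomial $h$ need not be monotone.

\begin{definition}\label{def:ns}
A polar iteration $f$ is a \emph{Newton--Schulz iteration} if there is a finite set of scalar types with the following property. Every point of $\V$ lies in the span of an orthonormal family $e_1,\dots,e_k$, with types $(c_i,h_i)$ from this set, such that for all $s\in\R^k$,
\begin{gather}
f\Bigl(\sum_i s_ie_i\Bigr)=\sum_i h_i(s_i)e_i,\label{eq:frame}\\
\Bigl\|\sum_i s_ie_i\Bigr\|=\max_i\frac{|s_i|}{c_i},\qquad
\Bigl\|\sum_i s_ie_i\Bigr\|_*=\sum_i c_i|s_i|.\label{eq:box}
\end{gather}
Such a family is called a \emph{frame}.
\end{definition}

For Muon, $e_i=u_iv_i^\top$ comes from the singular vectors, and $c_i=1$. The definition also covers the Euclidean norm, with $k=1$, and maxima of such norms over several layers, with a separate polynomial for each layer.

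\section{Discounted regret for a general polar iteration}

\subsection{Characterization of no-regret iterations}

\begin{theorem}\label{thm:main}
Let $f$ be a polar iteration that has degree at most five or is a gradient map. Then $f$ is no-regret if and only if it is a Newton--Schulz iteration.

For an arbitrary polar iteration $f$, the same equivalence holds for $f_\eta\coloneqq(1-\eta)\,\mathrm{id}+\eta f$, for all but finitely many of the $\eta\in(0,1]$ for which $f_\eta$ is a polar iteration.
\end{theorem}

Every Newton--Schulz iteration is no-regret by Theorem~\ref{thm:rate} below. This section proves the converse.

\subsection{Proof of Theorem~\ref{thm:main}}

The eigenvalues of $Df(0)=AI$ are expanding and nonresonant. Poincar\'e's linearization theorem \citep[\S25]{arnold} therefore gives a unique holomorphic germ $P$ with
\begin{equation}\label{eq:poincare}
P(0)=0,\qquad DP(0)=I,\qquad P(Ax)=f(P(x)).
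\end{equation}
By uniqueness, $P$ is real and odd. The last equation extends it to an entire map with $P(\V)\subseteq K$. Put $\theta\coloneqq C/A^q$. Whenever $M/C$ is in a fixed small neighborhood of zero,
\begin{equation}\label{eq:F}
F(M)=P\bigl(A^qP^{-1}(M/C)\bigr).
\end{equation}
In particular, $F(\theta x)=f^{\circ q}(x/A^q)\to P(x)$ locally uniformly as $q\to\infty$.

\subsubsection{From regret to gradient maps}

\begin{lemma}\label{lem:cycle}
Let $N_0,\dots,N_L=N_0$ satisfy $\|N_j\|\le1/2$ and $\|N_{j+1}-N_j\|\le(1-\beta)/2$. Then $R=R(\beta,q,C)$ satisfies
\begin{equation}\label{eq:cycle}
R\ge\frac1L\sum_{j=0}^{L-1}\left(\|N_j\|_*-\ip{N_j,F(N_j)}-\frac{\ip{N_{j+1}-N_j,F(N_j)}}{1-\beta}\right).
\end{equation}
\end{lemma}

\begin{proof}
The gradient $N_j+(N_{j+1}-N_j)/(1-\beta)$ lies in $K$ and moves the momentum from $N_j$ to $N_{j+1}$. Reach $N_0$ by finitely many such moves, and then repeat the cycle. Average \eqref{eq:regret} over one period and let $t\to\infty$.
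\end{proof}

The difference of the first two terms in \eqref{eq:cycle} is nonnegative because $F(K)\subseteq K$. The cycles $(M)$ and $(M,-M)$ give
\begin{align}
R&\ge\|M\|_*-\ip{M,F(M)}&&\text{if }\|M\|\le1/2,\label{eq:one}\\
R&\ge2\ip{M,F(M)}/(1-\beta)&&\text{if }\|M\|\le(1-\beta)/4.\label{eq:two}
\end{align}
Since $|P(x)|=O(|x|)$ on $\V$, formula \eqref{eq:F} gives $|F(M)|=O(|M|/\theta)$ for small $M$. Taking $|M|$ to be a small multiple of $\min\{1,\theta\}$ in \eqref{eq:one} yields
\begin{equation}\label{eq:theta}
R\ge\kappa\min\{1,\theta\}.
\end{equation}

\begin{lemma}\label{lem:P}
If $f$ is no-regret, then $P$ is a gradient map.
\end{lemma}

\begin{proof}
Take a sequence of parameters with $\beta\to1$ and $R\to0$. By \eqref{eq:theta}, $\theta\to0$, and hence $q\to\infty$.

We claim that $\delta\coloneqq(1-\beta)/\theta\to0$. Otherwise, pass to a subsequence on which $\delta$ has a limit in $(0,\infty]$. Choose a small $x\ne0$ such that the iteration converges to $\polar(y)$ from $y=P(x)$, and $\|x-y\|_*<\|y\|_*$. As $j\to+\infty$,
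\[
\ip{x,P(A^jx)}\to\ip{x,\polar(y)}\ge\|y\|_*-\|x-y\|_*>0.
\]
The left-hand side is also positive for all sufficiently negative $j$. If $\delta\to\infty$, let $j$ be the largest integer with $A^j\|x\|\le\delta/8$. If $\delta$ has a finite limit, fix a sufficiently negative $j$ satisfying this inequality. In both cases, $A^j/\delta$ and $\ip{x,P(A^jx)}$ are eventually bounded below by positive constants.

We have $A^{j-q}\|x\|\le(1-\beta)/(8C)\to0$. Thus $M\coloneqq CP(A^{j-q}x)$ equals $\theta A^j(x+o(1))$, has norm at most $(1-\beta)/4$, and satisfies $F(M)=P(A^jx)$. Now \eqref{eq:two} gives
\[
R\ge2(A^j/\delta)\bigl(\ip{x,P(A^jx)}-o(1)\bigr),
\]
which contradicts $R\to0$. This proves the claim.

If $P$ is not a gradient map, there is a smooth closed curve with $\oint\ip{P(x),\mathrm dx}<0$. Let $\ell$ be its length in $\|\cdot\|$. Cut it into $L=\lceil2\ell/\delta\rceil$ arcs of equal length at points $x_j$, and apply Lemma~\ref{lem:cycle} to $N_j=\theta x_j$. This gives
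\[
R\ge-\frac1{L\delta}\sum_j\ip{x_{j+1}-x_j,F(\theta x_j)}
\longrightarrow-\frac1{2\ell}\oint\ip{P(x),\mathrm dx}>0,
\]
again a contradiction.
\end{proof}

\begin{lemma}\label{lem:f}
The map $f$ is a gradient map in each of the following cases:
(i) $f$ has degree at most five and $P$ is a gradient map;
(ii) the Poincar\'e map of $f_\eta$ is a gradient map for infinitely many $\eta\in(0,1]$.
\end{lemma}

\begin{proof}
Let $f^{[j]}$ and $P^{[j]}$ be the homogeneous parts of degree $j$ of $f$ and of the Poincar\'e map of $f_\eta$. With $A_\eta=1+\eta(A-1)$, equation \eqref{eq:poincare} reads
\[
(A_\eta^j-A_\eta)P^{[j]}=\eta\bigl(f^{[j]}+Z_j\bigr),\qquad j=3,5,\dots.
\]
The coefficients of $Z_j$ are polynomials, without constant term, in those of $P^{[3]},\dots,P^{[j-2]}$. In particular, $Z_3=0$ and $Z_5=Df^{[3]}P^{[3]}$.

In case (i), take $\eta=1$. The equation for $j=3$ shows that $f^{[3]}$ is a gradient map. Then $Z_5$ is a multiple of $Df^{[3]}f^{[3]}=\frac12\nabla|f^{[3]}|^2$, so $f^{[5]}$ is a gradient map too.

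In case (ii), induction shows that the coefficients of each $P^{[j]}$, $j\geq3$, are rational functions of $\eta$ that vanish at infinity. Symmetry of the Jacobian is a linear condition on coefficients, so it holds for all $\eta>0$. Hence $f^{[j]}+Z_j$ is a gradient map for all $\eta>0$. Let $\eta\to\infty$.
\end{proof}

By Lemmas~\ref{lem:P} and~\ref{lem:f}, both parts of the theorem reduce to the following situation, which we assume for the rest of this section: \emph{$f$ is no-regret, and both $f$ and $P$ are gradient maps.}

\subsubsection{The eigenspaces of the Jacobian}

Write $S\coloneqq Df$ and $H\coloneqq DP$.

\begin{lemma}\label{lem:ray}
Fix $x\in\V$. There are orthogonal projections $\Pi_i$ summing to $I$, and pairwise distinct entire functions $\lambda_i$, such that $S(P(zx))=\sum_i\lambda_i(z)\Pi_i$ for all $z$. Moreover, $H(zx)$ is a linear combination of the $\Pi_i$.
\end{lemma}

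\begin{proof}
Differentiating \eqref{eq:poincare} gives
\begin{equation}\label{eq:cocycle}
A\,H(Azx)=S(P(zx))\,H(zx).
\end{equation}
All three matrices are symmetric, so the two on the right commute. Hence $H(Azx)$ commutes with $H(zx)$.

By Rellich's theorem \citep[Theorem~II.6.1]{kato}, for small real $z$ we can write $H(zx)=\sum_j\nu_j(z)Q_j(z)$, with distinct analytic functions $\nu_j$ and analytic orthogonal projections $Q_j$. For small $z\ne0$ the values $\nu_j(z)$ are distinct. Thus $Q_j(Az)$ and $Q_j(z)$ commute. They are at operator-norm distance less than one, so they are equal. It follows that $Q_j(z)=\lim_lQ_j(z/A^l)=Q_j(0)$.

Thus $H(zx)$ is diagonal in a fixed orthonormal basis for small $z$. By \eqref{eq:cocycle} the same holds for $S(P(zx))$, and by analyticity it holds for all $z$. Grouping equal diagonal entries defines the $\Pi_i$. Finally, \eqref{eq:cocycle} gives $H(zx)=\lim_{l\to\infty}\prod_{j=1}^l\bigl(S(P(zx/A^j))/A\bigr)$.
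\end{proof}

Number the projections so that $\Pi_ix\ne0$ exactly for $i\le k$, and set $e_i=\Pi_ix/|\Pi_ix|$. Integrating $\frac{\mathrm d}{\mathrm dz}P(zx)=H(zx)x$ gives
\begin{equation}\label{eq:curve}
P(zx)=\sum_{i=1}^ky_i(z)e_i.
\end{equation}
Each $y_i$ is entire, bounded on $\R$, and satisfies $y_i'(0)>0$. So far, the eigenspaces are constant only along this curve. The next lemma, proved in Appendix~\ref{app:difference}, lets us move in each direction $e_i$ separately.

\begin{lemma}\label{lem:difference}
Let $y=(y_1,\dots,y_k)$ consist of nonconstant entire functions that are bounded on $\R$. Suppose that $A>1$ and $y_i(Az)=\varphi_i(y(z))$ for polynomials $\varphi_i$, and that $\partial_j\varphi_i(y(z))=0$ whenever $j\ne i$. Put $\lambda_i(z)=\partial_i\varphi_i(y(z))$. If $\rho$ belongs to the field $\CC(y_1,\dots,y_k)$ and satisfies $\lambda_i(z)\rho(Az)=\rho(z)$ for some $i$, then $\rho=0$.
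\end{lemma}

\begin{lemma}\label{lem:flat}
For $i\le k$ and all $z$, the matrix $(\partial_{e_i}S)(P(zx))$ commutes with every $\Pi_j$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ray}, $[S(f(Y)),S(Y)]=0$ for $Y$ in the image of $P$. This is a polynomial identity, so it holds for all $Y$. Differentiate it at $Y=P(zx)$ in the direction $e_i$. With $E(z)\coloneqq(\partial_{e_i}S)(P(zx))$, we obtain
\[
\lambda_i(z)\bigl[E(Az),S(P(zx))\bigr]+\bigl[S(P(Azx)),E(z)\bigr]=0.
\]
Take $u$ and $v$ in the ranges of $\Pi_j$ and $\Pi_l$, where $j\ne l$. The $(u,v)$ entry of this identity says that
\[
\rho(z)\coloneqq\frac{\ip{u,E(z)v}}{\lambda_j(z)-\lambda_l(z)}
\qquad\text{satisfies}\qquad\lambda_i(z)\rho(Az)=\rho(z).
\]
The numerator and denominator are polynomials in $y_1(z),\dots,y_k(z)$. Lemma~\ref{lem:difference} applies with $\varphi_a(s)=\ip{f(\sum_bs_be_b),e_a}$, and gives $\rho=0$.
\end{proof}

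\subsubsection{Construction of the frames}

\begin{lemma}\label{lem:frames}
Every point of $\V$ lies in the span of an orthonormal family satisfying \eqref{eq:frame} and \eqref{eq:box}, where $h_i(s)=\ip{f(se_i),e_i}$ and $c_i=\|e_i\|_*$.
\end{lemma}

\begin{proof}
Let $\mathcal U$ be the image under $P$ of a small ball around zero on which $P$ is a diffeomorphism and $H\succ0$. The points where $S$ has the largest possible number of distinct eigenvalues form a dense open set. The eigenprojections $\Pi_j(Y)$ are analytic there. Hence a dense subset of $\mathcal U$ is covered by open balls $\mathcal B\subseteq\mathcal U$ inside this set on which each $\Pi_j(Y)Y$ vanishes either identically or nowhere. Fix such a ball, and define $e_i(Y)=\Pi_i(Y)Y/|\Pi_i(Y)Y|$ for the indices of the second kind.

Let $Y=P(x)\in\mathcal B$. By maximality, the numbers $\lambda_j(1)$ in Lemma~\ref{lem:ray} are distinct, so the projections in that lemma are the $\Pi_j(Y)$. Since $H\succ0$, we have $y_i(1)>0$ in \eqref{eq:curve}, so the two definitions of $e_i$ agree. The derivative of an eigenprojection depends only on the off-diagonal blocks of the derivative of the matrix. Lemma~\ref{lem:flat} therefore gives $\partial_{e_i}\Pi_j=0$ on $\mathcal B$. Consequently $\partial_{e_i}(\Pi_j(Y)Y)=\delta_{ij}e_i$, and so $\partial_{e_i}e_j=0$.

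The integral curves of each $e_i$ are thus straight lines along which the whole family is constant. The span $\Sigma_Y$ of the $e_i(Y)$ contains $Y$. Following these lines in turn shows that the family is constant near $Y$ in $\Sigma_Y$. Hence $S(Z)e_i(Y)$ is parallel to $e_i(Y)$ for $Z\in\Sigma_Y$ near $Y$. As $S$ is polynomial, this holds on all of $\Sigma_Y$. Integrating from $f(0)=0$ gives \eqref{eq:frame}.

Next consider the analytic map $(s,Y)\mapsto\sum_is_ie_i(Y)$ on $\R^k\times\mathcal B$. It has a smooth right inverse on $\mathcal B$, so it is a submersion somewhere, and hence almost everywhere. Preimages of null sets are therefore null. By Definition~\ref{def:polar}, for almost every $Y$ and almost every $s$ in a small cube around zero,
\begin{equation}\label{eq:limit}
\polar\Bigl(\sum_is_ie_i\Bigr)=\sum_i\Bigl(\lim_{q\to\infty}h_i^{\circ q}(s_i)\Bigr)e_i.
\end{equation}
For such $Y$, the $i$th partial derivative of the norm $s\mapsto\|\sum_is_ie_i\|_*$ depends almost everywhere on $s_i$ alone. This norm is therefore additive over coordinates on the cube, and by homogeneity it equals $\sum_ic_i|s_i|$. Now \eqref{eq:limit} shows that every vertex $\sum_i\pm c_ie_i$ lies in $K$. Conversely, $|\ip{X,e_i}|\le c_i$ for $X\in K$. This proves \eqref{eq:box}.

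Both identities pass to limits of orthonormal families. The points covered by such families thus form a closed cone containing a dense subset of $\mathcal U$. This cone is $\V$.
\end{proof}

\subsubsection{The scalar polynomials}

Let $e$ belong to one of these families, with associated $h$ and $c$. Then $P(ze)=p(z)e$, where $p(Az)=h(p(z))$. By \eqref{eq:F}, there is a constant $s_0\in(0,c/2]$ such that
\begin{equation}\label{eq:line}
F(se)=p(\xi(s))e,\qquad \frac{s}{2\theta}\le\xi(s)\coloneqq A^qp^{-1}(s/C)\le\frac{2s}{\theta}\qquad(0<s\le s_0).
\end{equation}
As $s$ runs over $[s_0/(4A),s_0]$, the value $\xi(s)$ covers $[s_0/(2A\theta),s_0/(2\theta)]$. Fix $z_0>0$. For all small $\theta$, this interval contains $A^jz_0$ for an integer $j\ge0$, and \eqref{eq:one} gives
\begin{equation}\label{eq:tail}
R\ge\frac{s_0}{4A}\bigl(c-p(A^jz_0)\bigr),\qquad A^j=\Theta(1/\theta).
\end{equation}

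\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
Since $f(K)\subseteq K$, we have $h\le c$ on $[0,c]$. Suppose that $h$ has a fixed point $b\in(0,c)$. Either $p<b$ on $(0,\infty)$, or $p$ takes the value $b$ there. In both cases some $z_0>0$ satisfies $p(A^jz_0)\le b$ for all $j\ge0$. Then \eqref{eq:theta} and \eqref{eq:tail} bound $R$ away from zero, which is a contradiction. As $h'(0)=A>1$, condition \eqref{eq:type} follows.

It remains to show that only finitely many types occur. Write $f=\nabla\sum_j\psi_j$, with $\psi_j$ homogeneous of degree $j$. Since $f(se)$ is parallel to $e$ for all $s$, the vector $e$ is a critical point of each $\psi_j$ on the unit sphere, and $h(s)=\sum_jj\psi_j(e)s^{j-1}$. The critical values of $\psi_j$ form a semialgebraic null set, hence a finite set. There are thus finitely many $h$, and each determines $c$.
\end{proof}

\section{Regret rates and consequences for matrix norms}\label{sec:consequences}

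The proofs of the two theorems in this section are in Appendix~\ref{app:proofs}.

\subsection{The regret exponent of a Newton--Schulz iteration}

\begin{theorem}\label{thm:rate}
Let $f$ be a Newton--Schulz iteration, and let $\mu\in[0,1]$ be the largest value of $h'(c)$ among the types of its frames. Then every $f^{\circ q}$ is a gradient map, and $R_\beta(f)\to0$ as $\beta\to1$. More precisely,
\[
R_\beta(f)=
\begin{cases}
\Theta\bigl(\sqrt{1-\beta}\bigr)&\text{if }A\mu<1,\\[1mm]
(1-\beta)^{\gamma+o(1)},\quad\gamma=\dfrac{\log(1/\mu)}{\log(A/\mu)},&\text{if }A\mu\ge1.
\end{cases}
\]
The upper bounds hold with $C=1$. In the first case, one may take $q=\lceil\frac12\log_A\frac1{1-\beta}\rceil$.
\end{theorem}

The Taylor polynomials studied by \citet{li} have $\mu=0$. Their square-root rate thus extends to all Newton--Schulz iterations that contract at the boundary faster than they expand at the origin, monotone or not. It is lost when $A\mu>1$.

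\subsection{Unitarily invariant norms}

\begin{theorem}\label{thm:matrix}
Let $\V=\R^{m\times n}$ with the Frobenius inner product and $3\le m\le n$. Let $\|\cdot\|$ be unitarily invariant, scaled so that the matrix unit $E_{11}$ has norm one. Let $f$ be a polar iteration that has degree at most five or is a gradient map. Then $f$ is no-regret if and only if, for a scalar type $(1,h)$, one of the following holds:
\begin{enumerate}
\item $\|\cdot\|$ is the operator norm, and $f(U\diag(\sigma_i)V^\top)=U\diag(h(\sigma_i))V^\top$ for every singular value decomposition;
\item $\|\cdot\|$ is the Frobenius norm, and $f(X)=h(|X|)X/|X|$ for $X\ne0$.
\end{enumerate}
\end{theorem}

The iteration is not assumed to respect the symmetries of the norm. The theorem excludes \eqref{eq:exop} and \eqref{eq:exnuc}. It also excludes all other Schatten norms, Ky Fan norms, and duals of Ky Fan norms.

\section{Conclusion and future work}

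We characterized the polynomial iterations of degree at most five, and the polynomial gradient iterations of any degree, whose truncation gives sublinear discounted regret. They act coordinatewise on a singular value decomposition, and their regret exponent can be read off from the scalar polynomials. Accuracy and Lipschitz continuity alone do not explain the smoothing benefit.

Some cases remain open. For an iteration of degree at least seven that is not a gradient map, we exclude all but finitely many damping factors, and we do not know whether an exceptional one can exist. Polynomiality cannot simply be dropped, as Appendix~\ref{app:examples} shows. Our setting does not cover coefficients that vary with the step, or tuned polynomials that do not converge to the polar factor. Finally, linear regret rules out a guarantee based on worst-case regret in the online-to-nonconvex conversion. It does not by itself produce an objective on which the optimizer fails.

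\appendix

\section{Proof of Lemma~\ref{lem:difference}}\label{app:difference}

We first show that each $y_i$ comes from a one-dimensional dynamical system of degree at least two. We then evaluate the difference equation at a repelling periodic point.

\begin{proof}
Let $\F=\CC(y_1,\dots,y_k)$, a field of meromorphic functions on $\CC$. The substitution $(Tw)(z)=w(Az)$ is an endomorphism of $\F$. Let $\F_i$ be the subfield of elements algebraic over $\CC(y_i)$. Since $\F$ is finitely generated, $\F_i$ is a finite extension of $\CC(y_i)$.

For every $\CC$-derivation $\mathfrak d$ of $\F$, the chain rule gives
\[
\mathfrak d(Ty_i)=\sum_j\partial_j\varphi_i(y)\,\mathfrak dy_j=\lambda_i\,\mathfrak dy_i.
\]
Every derivation that kills $y_i$ thus kills $Ty_i$. In characteristic zero, this means that $Ty_i$ is algebraic over $\CC(y_i)$. Hence $T\F_i\subseteq\F_i$.

The field $\F_i$ is the function field of a compact Riemann surface. Its realization by meromorphic functions defines a nonconstant holomorphic map from $\CC$ to that surface. This map omits the poles of $y_i$, because $y_i$ is entire. A punctured surface of positive genus is hyperbolic, so the genus is zero. Therefore
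\[
\F_i=\CC(p_i),\qquad Tp_i=g_i(p_i),\qquad y_i=r_i(p_i)
\]
for a meromorphic function $p_i$ and nonconstant rational functions $g_i,r_i$.

Suppose that $g_i$ has degree one. After a M\"obius change of $p_i$, we may assume that $p_i$ vanishes at zero, say to order $l$. Then $g_i(0)=0$ and $g_i'(0)=A^l\ne1$. Moving the other fixed point to infinity gives $g_i(\zeta)=A^l\zeta$. The function $p_i(z)/z^l$ is then $T$-invariant and holomorphic at zero, so it is constant. Thus $y_i$ is rational and entire, hence a polynomial. This is impossible for a nonconstant function bounded on $\R$. So every $g_i$ has degree at least two.

Now suppose that $\rho\ne0$ satisfies $\lambda_iT\rho=\rho$. Differentiating $Ty_i=\varphi_i(y)$ in $z$ gives $r_i'(g_i(p_i))\,g_i'(p_i)=\lambda_i\,r_i'(p_i)$. Hence
\[
w\coloneqq\frac1{\rho\,r_i'(p_i)}\in\F\qquad\text{satisfies}\qquad Tw=g_i'(p_i)\,w.
\]
Choose a transcendence basis $\mathbf p$ of $\F$ that consists of some of the $p_j$ and contains $p_i$. Let $\mathbf g$ be the product of the corresponding maps $g_j$. Let $d$ be the degree of the monic minimal polynomial of $w$ over $\CC(\mathbf p)$, and let $a(\mathbf p)\ne0$ be its constant term. Applying $T$ to the minimal equation and dividing by $g_i'(p_i)^d$ gives another monic equation of degree $d$ for $w$. By uniqueness,
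\[
a(\mathbf g(\mathbf p))=g_i'(p_i)^d\,a(\mathbf p).
\]
This is an identity of rational functions in independent variables. Iterating it gives
\begin{equation}\label{eq:periodic}
a(\mathbf g^{\circ l}(\mathbf p))=\bigl((g_i^{\circ l})'(p_i)\bigr)^d\,a(\mathbf p)\qquad(l\ge1).
\end{equation}
A rational map of degree at least two has infinitely many repelling periodic points, since they are dense in its Julia set \citep[Theorem~14.1]{milnor}. A nonzero polynomial cannot vanish on a product of infinite sets. We can therefore choose a point $\zeta$ whose coordinates are finite repelling periodic points and at which neither the numerator nor the denominator of $a$ vanishes. Evaluate \eqref{eq:periodic} at $\zeta$, with $l$ a common period. We obtain $|(g_i^{\circ l})'(\zeta_i)|=1$, although $\zeta_i$ is repelling. This contradiction proves the lemma.
\end{proof}

\section{Deferred proofs from Section~\ref{sec:consequences}}\label{app:proofs}

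\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\begin{lemma}\label{lem:lip}
For a Newton--Schulz iteration, $f^{\circ q}$ is a gradient map. Its Euclidean Lipschitz constant on $K$ is at most $L_q\coloneqq\max_{(c,h)}\max_{|s|\le c}|(h^{\circ q})'(s)|$, where $(c,h)$ ranges over the types of the frames.
\end{lemma}

\begin{proof}
By Definition~\ref{def:ns}, for every $X\in K$ the limit of $f^{\circ q}(X)$ exists and maximizes $\ip{X,\cdot}$ over $K$. Hence any orthonormal family satisfying \eqref{eq:frame} with the given types also satisfies \eqref{eq:box}. The frames thus form a semialgebraic set. A semialgebraic relation has a semialgebraic selection, which is $C^2$ on a dense open set \citep[Chapters~6 and~7]{dries}. So on a dense open set we can write $Y=\sum_i\sigma_i(Y)e_i(Y)$ with a $C^2$ frame and locally constant types. By continuity it suffices to examine the Jacobian there.

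For $i\ne j$, the point $c_ie_i(Y)+c_je_j(Y)$ lies in $K$. Its inner product with $e_j(Y')$ is at most $c_j$, with equality at $Y'=Y$. Therefore $\ip{e_i,\partial_ue_j}=0$ for all $u$. The same holds for $i=j$, since $|e_j|=1$. It follows that $\nabla\sigma_i=e_i$. The matrices $B_i\coloneqq De_i$ are thus symmetric and annihilate the frame, and
\[
Df^{\circ q}=\sum_i(h_i^{\circ q})'(\sigma_i)\,e_ie_i^\top+\sum_ih_i^{\circ q}(\sigma_i)B_i
\]
is symmetric. Differentiate $\ip{e_i,\partial_ue_j}=0$ in a direction $v$, and subtract the same identity with $u,v$ exchanged. This shows that the $B_i$ commute.

Let $u$ be a common eigenvector orthogonal to the frame, with $B_iu=b_iu$. The case $q=0$ gives $\sum_ib_i\sigma_i=1$. Differentiating \eqref{eq:frame} with respect to $Y$ along $u$ shows that
\[
\sum_ib_is_i=0\quad\Longrightarrow\quad\sum_ib_ih_i(s_i)=0.
\]
If three coefficients $b_i,b_j,b_l$ were nonzero, eliminating $s_l$ and differentiating in $s_i$ and $s_j$ would give $h_l''=0$. This contradicts \eqref{eq:type}. If only $b_i$ is nonzero, the eigenvalue of $Df^{\circ q}$ on $u$ is $h_i^{\circ q}(\sigma_i)/\sigma_i$. If exactly $b_i$ and $b_j$ are nonzero, put $\varrho=b_i/b_j$. Then $h_j(\varrho s)=\varrho h_i(s)$, so $c_j=|\varrho|c_i$, and the eigenvalue is
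\[
\frac{h_i^{\circ q}(\sigma_i)-h_i^{\circ q}(-\sigma_j/\varrho)}{\sigma_i+\sigma_j/\varrho}.
\]
For $Y\in K$, every eigenvalue is therefore a derivative or a difference quotient of some $h^{\circ q}$ on $[-c,c]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{Upper bounds.} Take $C=1$ and write $F=\nabla\Phi$ with $\Phi(0)=0$. For $M=\sum_is_ie_i\in K$,
\[
\|M\|_*-\Phi(M)=\sum_i\int_0^{|s_i|}\bigl(c_i-h_i^{\circ q}(s)\bigr)\,\mathrm ds,\qquad
\|M\|_*-\ip{M,F(M)}=\sum_i|s_i|\bigl(c_i-h_i^{\circ q}(|s_i|)\bigr).
\]
Both quantities are nonnegative. Let $\Delta_q$ be the larger of their suprema over $K$, and let $r=\max_{X\in K}|X|^2$. We follow the momentum decomposition of \citet{li}. Lemma~\ref{lem:lip} and the bound $\ip{M,F(M)}\ge\Phi(M)-\Delta_q$ give
\begin{align*}
\Phi(M_t)&\le\Phi(M_{t-1})+(1-\beta)\ip{F(M_{t-1}),G_t-M_{t-1}}+2rL_q(1-\beta)^2\\
&\le\beta\Phi(M_{t-1})-(1-\beta)\ip{G_t,X_t}+(1-\beta)\Delta_q+2rL_q(1-\beta)^2.
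\end{align*}
Summing with the discount weights and using \eqref{eq:regret}, we obtain
\begin{equation}\label{eq:upper}
R\le2\Delta_q+2rL_q(1-\beta).
\end{equation}
Since $L_q<\infty$ and $\Delta_q\to0$, this proves $R_\beta(f)\to0$.

Suppose that $\mu<1$, and choose $a>0$, $a\ne1$, with $A^{-a}>\mu$. Fix a type $(c,h)$ and a small $s_0$ such that $h$ is linearizable on a neighborhood of $[0,h(s_0)]$. On $[s_0,c]$ the iterates converge uniformly to $c$, near which $|h'|\le A^{-a}$. Hence $c-h^{\circ q}=O(A^{-aq})$ and $(h^{\circ q})'=O(1)$ on that interval. An orbit starting at $s\in(0,s_0)$ enters the interval after $\log_A(1/s)+O(1)$ steps, and until then the derivative of the $j$th iterate is $O(A^j)$. Consequently,
\[
L_q=O(A^q),\qquad c-h^{\circ q}(s)=O\bigl(\min\{1,(A^qs)^{-a}\}\bigr),\qquad\Delta_q=O\bigl(A^{-q\min\{a,1\}}\bigr).
\]
If $A\mu<1$, take $a>1$ and the stated depth in \eqref{eq:upper}. Otherwise $a<1$, and balancing the two terms gives $O((1-\beta)^{a/(1+a)})$. Let $a$ increase to $\log_A(1/\mu)$. For $\mu=1$, the claimed exponent is zero and the upper bound is immediate.

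\emph{Lower bounds.} Take a frame vector $e$ whose type has $h'(c)=\mu$. In the notation of \eqref{eq:line}, condition \eqref{eq:type} gives $p(Az)\ge p(z)>0$ for $z>0$. Thus $p(z)\ge\kappa\min\{1,z\}$. Apply \eqref{eq:two} to $M=se$, with $s$ a small multiple of $1-\beta$. This gives
\begin{equation}\label{eq:stability}
R\ge\kappa\min\{1,(1-\beta)/\theta\}.
\end{equation}
Together with \eqref{eq:theta}, it shows that $R\ge\kappa\sqrt{1-\beta}$ for every $q$ and $C$.

If $\mu>0$, take $a$ with $A^{-a}<\mu$. Only countably many orbits of $h$ land exactly on $c$. We can therefore choose $z_0>0$ such that $c-p(A^jz_0)\ge\kappa A^{-aj}$ for all $j\ge0$. Then \eqref{eq:theta} and \eqref{eq:tail} give $R\ge\kappa\min\{1,\theta^a\}$. Combining this with \eqref{eq:stability} yields $R\ge\kappa(1-\beta)^{a/(1+a)}$. Let $a$ decrease to $\log_A(1/\mu)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:matrix}}

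\begin{lemma}\label{lem:plane}
Suppose that every point lies in the span of an orthonormal family satisfying \eqref{eq:box}. Let $\mathcal E$ be a plane that is the fixed set of a group of orthogonal maps preserving $K$. Then $K\cap\mathcal E$ is a disc or a rectangle.
\end{lemma}

\begin{proof}
Write a nonzero $X\in\mathcal E$ as $\sum_is_ie_i$. By \eqref{eq:box}, the orthogonal projection onto the span of the $e_i$ maps $K$ into itself. The nearest point to $X$ in $\tau K$ is therefore
\[
\sum_i\sign(s_i)\min\{|s_i|,\tau c_i\}e_i.
\]
By uniqueness, it lies in $\mathcal E$ for every $\tau>0$. Group the indices into sets $I_a$ according to the nonzero values of $|s_i|/c_i$. Up to sign, the jumps of the derivative in $\tau$ are
\begin{equation}\label{eq:jumps}
w_a=\sum_{i\in I_a}\sign(s_i)c_ie_i.
\end{equation}
These vectors are orthogonal, lie in $\mathcal E$, and satisfy $\|\sum_a\tau_aw_a\|=\max_a|\tau_a|$. If some $X$ has two of them, then $K\cap\mathcal E$ is a rectangle. Otherwise $\|X\|\|X\|_*=|X|^2$ throughout $\mathcal E$. Every boundary point then has a supporting line perpendicular to it, so $K\cap\mathcal E$ is a disc.
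\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
Both listed maps are Newton--Schulz iterations. By Theorem~\ref{thm:main}, it suffices to show that there are no others.

Let $J_j=E_{11}+\dots+E_{jj}$, and let $\mathcal E_j$ be the plane spanned by $J_j$ and $E_{j+1,j+1}$, for $1\le j<m$. It is the fixed set of the maps $X\mapsto UXV^\top$ with $U=\diag(O,\epsilon,U')$ and $V=\diag(O,\epsilon,V')$, where $O$ is $j\times j$ orthogonal, $\epsilon=\pm1$, and $U',V'$ are orthogonal. The section $K\cap\mathcal E_j$ is symmetric in both axes. By Lemma~\ref{lem:plane}, it is a disc, a square with vertices on the axes, or an axis-parallel rectangle. Only the last is possible if its two intercepts have different Euclidean lengths. In particular, the norm on $\mathcal E_1$ is $\ell_1$, $\ell_\infty$, or $\ell_2$.

\emph{The $\ell_1$ case.} The intercepts in $\mathcal E_2$ have lengths $1/\sqrt2$ and $1$. Hence $K$ contains a matrix with singular values $(1,1/2,1/2,0,\dots)$, and therefore one with singular values $(1,1/2,0,\dots)$. The latter has norm $3/2$, so this case does not occur.

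\emph{The $\ell_\infty$ case.} If $\|J_j\|=1$ with $2\le j<m$, the intercepts in $\mathcal E_j$ have lengths $\sqrt j$ and $1$. Thus $\|J_{j+1}\|=1$. By induction $\|J_m\|=1$, so the norm is the operator norm.

Let $X=\sum_a\sigma_au_av_a^\top$ have distinct positive singular values. Projection onto $\tau K$ clips them, so the vectors \eqref{eq:jumps} are the $u_av_a^\top$. We have $\sum_{i\in I_a}c_i^2=1$, while $c_i=\|e_i\|_*\ge1$. Each $I_a$ is thus a singleton, and $f(X)=\sum_ah_a(\sigma_a)u_av_a^\top$. The polynomial $s\mapsto\ip{f(suv^\top),uv^\top}$ depends continuously on the unit vectors $u,v$ and takes finitely many values. It is therefore a single polynomial $h$. The formula extends to all $X$ by continuity.

\emph{The $\ell_2$ case.} The norm and its dual both equal the Frobenius norm on matrices of rank at most two. They have all partial derivatives at $E_{11}$, so by convexity both are differentiable there, with gradient $E_{11}$. Consider a frame whose span contains $E_{11}$. The first formula in \eqref{eq:box} forces $E_{11}=\pm e_i$ for some $i$, and the second then forces $k=1$. Limits of frames are frames, so all nearby points also have only frames of size one. Thus $f(X)$ is parallel to $X$ on an open set, and hence everywhere. It follows that $\nabla\|X\|_*$ is parallel to $X$ almost everywhere, so the norm is the Frobenius norm. Every frame then has size one, and the same connectedness argument gives a single polynomial $h$.
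\end{proof}

\section{Details of the examples}\label{app:examples}

\paragraph{The iteration \eqref{eq:exop}.}
On the operator-norm ball, it keeps the singular vectors and sends each singular value $s$ to $s+\eta s(1-s^2)$, for some $\eta\in[1/4,1/2]$. It therefore preserves the ball, and every positive singular value increases to one.

\paragraph{The iteration \eqref{eq:exnuc}.}
Let $s_1\ge\dots\ge s_m$ be the singular values, with $\ell=\sum_is_i\le1$ and $u=\sum_is_i^2$. The new singular values are $s_i(\omega+s_i^2)$, where $\omega=(1+1/m)(1-u)\ge0$. Muirhead's inequality gives $\sum_{i\ne j}s_i^2s_j\ge\ell(\ell^2-u)/m$. The new nuclear norm is thus
\[
\ell+\frac\ell m(1-u)-\sum_{i\ne j}s_i^2s_j\le\ell+\frac\ell m(1-\ell^2)\le1.
\]
Suppose that $s_1>s_2$. Along the orbit, $s_1$ stays bounded away from zero, because it increases when small and never drops below its cube. Each ratio $s_i/s_1$ with $i>1$ is multiplied by $(\omega+s_i^2)/(\omega+s_1^2)$, so it tends to zero geometrically. The recursion for $s_1$ becomes $s_1\mapsto s_1+s_1(1-s_1^2)/m+o(1)$, and $s_1\to1$.

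\paragraph{An analytic iteration without frames.}
On $\R^d$ with $d\ge3$, the map $Q=\nabla\log\sum_i\cosh x_i$ is an analytic diffeomorphism onto the open $\ell_1$ ball. It preserves signs and the order of absolute values. Hence $f=Q(2Q^{-1}(\cdot))$ has, on the open ball, all the properties of Definition~\ref{def:polar} except polynomiality. Fix $\vartheta>0$, take $C=2^qd\vartheta$, and let $q\to\infty$. Then $F$ converges uniformly to the exponential-weights map $Q(\cdot/\vartheta)$. For this map, the proof of \eqref{eq:upper} gives $R\le2\vartheta\log(2d)+2(1-\beta)/\vartheta$, so $f$ is no-regret. However, the section of the $\ell_1$ ball by the plane $\{(a,a,b,0,\dots,0)\}$ is neither a disc nor a rectangle. By Lemma~\ref{lem:plane}, some points have no decomposition of the form \eqref{eq:box}.

\end{document}
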